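\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A short proof of the width bound for a heavy-tailed lower confidence sequence, with the optimal constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lower confidence sequence bounds a parameter from below at all times simultaneously. \citet{mineiro} constructs one for the changing mean of non-negative heavy-tailed observations. His main theorem bounds its crossing boundary by $v^{1/q}(\log v+O(1))^{(q-1)/q}$, where $v$ is an empirical $q$-th variation and $q\in(1,2]$. This note gives a one-page proof using only calculus and Fatou's lemma. For every $q<2$ it yields the theorem as stated, and improves the leading constant to the optimal one. For $q=2$ it yields the stated leading constant and the optimal additive constant. The originally stated additive constant is false at $q=2$ for small error levels, and we prove it in exactly the cases where it is true.
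\end{abstract}

\section{Introduction}

An experiment that is monitored continuously needs confidence bounds that hold uniformly over time. The method of mixtures supplies them: average a family of non-negative supermartingales over a bet $\lambda$, and exclude the parameter values at which the average wealth exceeds $1/\alpha$. Coverage is immediate. The work lies in bounding the width, because the boundary is defined implicitly by an integral.

For non-negative observations with bounded mean and possibly infinite variance, the width is the subject of the $q$-asymptotics theorem of \citet[Theorem 2]{mineiro}. The original proof first locates the unknown boundary between two rates, then estimates the integral from both sides throughout that range, and finally inverts the estimate. Much less is needed. Wealth is monotone in the deviation, so it suffices to write down the desired boundary and bound the wealth \emph{from below at that one point}. For a lower bound, a pointwise limit of the integrand is enough.

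\subsection{Contributions}

\Cref{thm:main} is a sharper form of the $q$-asymptotics theorem under a weaker hypothesis. Its complete proof is \cref{app:proofs}. The original theorem and its adaptive version follow in a few lines (\cref{cor:original,cor:adaptive}), apart from the false case at $q=2$. \Cref{prop:tight}, which is not used in these proofs, gives the counterexample for that case and shows that our leading constant cannot be improved.

\section{Related Work}

The method of mixtures goes back to \citet{ville} and \citet{robbins}. We mention only work that bears on the proof.

\citet{mineiro} introduces the supermartingale, the variation $v$, and the singular mixing density studied here. His is the only earlier proof of the theorem that we know. Besides a growth lemma, it uses two theorems of \citet{olver}, asymptotics of the Fax\'en integral, and a reworking of a theorem of \citet{fulks} in which the integral is split into several regions. Our proof keeps a sharpened growth lemma and needs none of the rest.

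\citet[Proposition 2]{howard} find the asymptotics of mixture boundaries whose exponent is locally quadratic. At $q=2$, \cref{thm:main} reduces to their formula, and we claim no new bound there.

\citet{delapena} are closest in technique. Their Lemma 3.9 uses the best constant in $x-\log(1+x)\le cx^q$ on $x\ge0$, which is $\kappa c^*$ in the notation below. The proof of their Theorem 3.6 bounds a mixture from below near the maximizing bet, up to a constant factor. Pathwise lower bounds on mixture wealth also appear as regret bounds, e.g., in \citet{agrawal}. Rescaling around a maximizer is the classical idea of Laplace's method, and getting its lower half from Fatou's lemma is standard. Our contribution is to observe that this half alone proves the theorem, and to determine the constant.

\section{Derivations}

Let $X_t\ge0$ be adapted with $\mu_t\doteq\mathbb{E}_{t-1}[X_t]\le1$, and let $\hat X_t\in[0,1]$ be predictable. Write $D_t\doteq X_t-\hat X_t\ge-1$, $Y_t\doteq\sum_{s\le t}(X_s-\mu_s)$, and
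\begin{equation}\label{eqn:g}
g(x)\doteq x-\log(1+x)=x^2\int_0^1\frac{u}{1+ux}\,du\qquad(x>-1).
\end{equation}

\begin{definition}[Mixture boundary \citep{mineiro}]
Given $\alpha\in(0,1)$, $\lambda_{\max}\in(0,1]$, and a probability distribution $F$ on $[0,\lambda_{\max})$, set
\[
m_t(y)\doteq\int\exp\Big(\lambda y-\sum_{s\le t}g(\lambda D_s)\Big)\,dF(\lambda),
\qquad
\mathcal{M}_\alpha\doteq\sup\left\{y\in\mathbb{R}:m_t(y)\le\frac1\alpha\right\}.
\]
\end{definition}

\noindent At $y=Y_t$ the integrand is a non-negative supermartingale: with $u=\lambda(\hat X_t-\mu_t)$, its one-step ratio $e^u(1+\lambda D_t)$ has conditional mean $e^u(1-u)\le1$. Ville's inequality therefore gives $\Pr(\exists t:Y_t>\mathcal{M}_\alpha)\le\alpha$. Bounding $\mathcal{M}_\alpha$ is a deterministic problem.

\subsection{Statistical Considerations}

\paragraph{The Original Statement}
Fix $q\in(1,2]$ and let $p\doteq q/(q-1)$. By \eqref{eqn:g}, the function
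\[
\frac{(1+x)g(x)}{x^2}=\int_0^1\frac{u(1+x)}{1+ux}\,du
\]
increases strictly from $1/2$ to $1$ on $(0,\infty)$. So for $q<2$ there is a unique $x_*>0$ with
\begin{equation}\label{eqn:xstar}
q\,g(x_*)=\frac{x_*^2}{1+x_*}=x_*g'(x_*).
\end{equation}
Let $c^*\doteq x_*^{2-q}$ for $q<2$ and $c^*\doteq1$ for $q=2$. The $q$-th variation is
\[
v\doteq\sum_{s\le t}h(D_s),\qquad h(x)\doteq\begin{cases}x^2&x\le0,\\ \min(x^2,c^*x^q)&x>0.\end{cases}
\]
\citet[Theorem 2]{mineiro} takes $\lambda_{\max}\le0.841\ldots$ and assumes that near zero $F$ has a density
\begin{equation}\label{eqn:density}
f(\lambda)=f_0\lambda^{q/2-1}+O(\lambda^{q/2}),\qquad f_0>0.
\end{equation}
Put $c(q)\doteq q^{-1/(q-1)}-q^{-q/(q-1)}$, $a_0\doteq e^{c(q)}\sqrt{\pi p/2}$, and $a(q)\doteq a_0/\sqrt v$. His conclusion is that, as $v\to\infty$,
\begin{equation}\label{eqn:original}
\mathcal{M}_\alpha\le v^{1/q}\left(\log\frac{\sqrt v}{\alpha f_0\,a(q)(1+o(1))}\right)^{1/p}
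=v^{1/q}\left(\log\frac{v}{\alpha f_0a_0}+o(1)\right)^{1/p}.
\end{equation}

\paragraph{Heavy Tailed Results}
Let $\kappa\doteq g(x_*)/x_*^2$ for $q<2$ and $\kappa\doteq1/2$ for $q=2$. By \eqref{eqn:g}, $\kappa<1/2$ whenever $q<2$. For small bets, the following lemma gains essentially a factor $\kappa$ over \citet[Lemma 1]{mineiro}.

\begin{lemma}[Small-bet growth]\label{lemma:growth}
If $x\ge-1$, $\lambda\in(0,1)$, and $\lambda^{2-q}\le2\kappa$, then
\[
g(\lambda x)\le\frac{\kappa\lambda^q}{1-\lambda}\,h(x).
\]
\end{lemma}
\begin{proof}
See \cref{app:growth}.
\end{proof}

\begin{theorem}[Sharp $q$-asymptotics]\label{thm:main}
Let $q\in(1,2]$, and suppose that near zero $F$ has a density $f$ with $\liminf_{\lambda\downarrow0}\lambda^{1-q/2}f(\lambda)\ge f_0>0$. Then, as $v\to\infty$,
\begin{equation}\label{eqn:main}
\mathcal{M}_\alpha\le b(q)\,v^{1/q}\left(\log\frac{q(q-1)\kappa\,v}{2\pi\alpha^2f_0^2}+o(1)\right)^{1/p},
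\qquad b(q)\doteq(q\kappa)^{1/q}\left(\frac p2\right)^{1/p}.
\end{equation}
The $o(1)$ is uniform over $t$ and over all data sequences.
\end{theorem}
\begin{proof}
See \cref{app:main}.
\end{proof}

\begin{corollary}[Original form]\label{cor:original}
Under the hypothesis of \cref{thm:main}, and in particular under \eqref{eqn:density}, the bound \eqref{eqn:original} holds for every $q\in(1,2)$. It holds for $q=2$ whenever $\alpha f_0\ge e^{1/4}/(2\sqrt\pi)\approx0.362$.
\end{corollary}
\begin{proof}
The weighted AM--GM inequality gives $b(q)\le\kappa+1/2$. For $q<2$ this is less than $1$, and the logarithms in \eqref{eqn:original} and \eqref{eqn:main} are both $\log v+O(1)$, so \eqref{eqn:main} is eventually the smaller bound. For $q=2$ we have $b(2)=1$, $q(q-1)\kappa=1$, and $a_0=e^{1/4}\sqrt\pi$. The condition on $\alpha f_0$ then says $2\pi\alpha^2f_0^2\ge\alpha f_0a_0$, as required.
\end{proof}

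\noindent For instance, $q=3/2$ has $x_*\approx1.82$ and $b(q)\approx0.57$. Since the hypothesis of \cref{thm:main} is one-sided, it applies directly to the mixture that adapts to an unknown moment.

\begin{corollary}[Unknown moment]\label{cor:adaptive}
Let $\eta\in(0,1)$ and $q_k\doteq1+\eta^k$, and let $w_k\ge0$ sum to one with $w_0<1$. Let $F$ have density $\sum_{k\ge0}\beta_k\lambda^{q_k/2-1}$, where $\beta_k\doteq w_kq_k/(2\lambda_{\max}^{q_k/2})$. For each $k$ with $w_k>0$, both \eqref{eqn:original} and \eqref{eqn:main} hold with $q=q_k$ and $f_0=\beta_k$.
\end{corollary}
\begin{proof}
The density is at least its $k$-th term, so \cref{thm:main} applies, and \cref{cor:original} settles $k\ge1$. For $k=0$, the density diverges at zero because $w_0<1$. Hence \eqref{eqn:original} holds for all large $f_0$, and so for all smaller $f_0$ too.
\end{proof}

\noindent Taking $k=\lceil\log_\eta(q-1)\rceil$ for a target moment $q$ gives the $q$-adaptive corollary of \citet{mineiro}.

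\paragraph{Tightness}
The restriction at $q=2$ in \cref{cor:original} is necessary, and $b(q)$ is optimal.

\begin{proposition}[Matching examples]\label{prop:tight}
Let $F$ satisfy \eqref{eqn:density}.
\begin{enumerate}
\item If $q=2$, $X_s\equiv0$, and $\hat X_s\equiv1$, then \eqref{eqn:main} is an equality. Hence \eqref{eqn:original} is false whenever $\alpha f_0<e^{1/4}/(2\sqrt\pi)$, e.g., for $\alpha=0.05$ and $F$ uniform on $[0,1/2)$.
\item If $q<2$, there is a process with $\mu_t\equiv1$ for which, almost surely, $v\to\infty$ and
\[
\limsup_{t\to\infty}\frac{\mathcal{M}_\alpha}{v^{1/q}(\log v)^{1/p}}=b(q).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See \cref{app:tight}.
\end{proof}

\section{Discussion}

The error at $q=2$ traces to the final inversion in \citet{mineiro}. That step replaces an expression $\exp(c(q)u)$ by $e^{c(q)}e^u$, and it counts a factor $v^{-1/2}$ both inside and outside $a(q)$. One might therefore read the intended theorem in two other ways, and our results settle both.

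If both slips are repaired, the original argument leads to \eqref{eqn:main} with $\kappa$ replaced by $1$. \Cref{thm:main} is strictly stronger than this for every $q\in(1,2]$.

If only $a(q)$ is replaced by $a_0$, the claim becomes
\[
\mathcal{M}_\alpha\le2^{-1/p}v^{1/q}\left(\log\frac{v}{\alpha^2f_0^2a_0^2}+o(1)\right)^{1/p}.
\]
Since $c(q)=\max_{u\in[0,1]}(u-u^q)\le1/4$, we have $q(q-1)\kappa a_0^2/(2\pi)=q^2\kappa e^{2c(q)}/4<1$. So \cref{thm:main} implies this claim whenever $b(q)\le2^{-1/p}$, as at $q=3/2$. Otherwise, as for $q$ near $2$, \cref{prop:tight} refutes it. Under each reading, \cref{thm:main} thus contains every true case.

The dominance and computational results of \citet{mineiro} do not rely on the asymptotic analysis, and we have not revisited them.

\newpage
\appendix

\section{Heavy Tailed Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lemma:growth}}\label{app:growth}

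\begin{proof}
For $u\in[0,1]$ we have $1+u\lambda x\ge1-\lambda$. So \eqref{eqn:g} and $\lambda^{2-q}\le2\kappa$ give
\[
g(\lambda x)\le\frac{\lambda^2x^2}{2(1-\lambda)}\le\frac{\kappa\lambda^q}{1-\lambda}\,x^2.
\]
It remains to treat the branch $c^*x^q$ of $h$, for $x>0$ and $q<2$. The positive function $g(z)/z^q$ vanishes at both ends of $(0,\infty)$, and by \eqref{eqn:xstar} its only stationary point is $x_*$. Its maximum is therefore $g(x_*)/x_*^q=\kappa c^*$, whence $g(\lambda x)\le\kappa\lambda^qc^*x^q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $C>(q-1)/(2\pi\alpha^2f_0^2)$. For large $v$ define
\[
A\doteq q\kappa v,\qquad N\doteq\frac p2\log(CA),\qquad\tau\doteq\left(\frac NA\right)^{1/q},\qquad
y\doteq\frac N\tau=b(q)\,v^{1/q}\big(\log(CA)\big)^{1/p}.
\]
As $v\to\infty$, we have $N\to\infty$ and $N\tau\to0$. Since $m_t$ is non-decreasing, $m_t(y)>1/\alpha$ implies $\mathcal{M}_\alpha\le y$. By \cref{lemma:growth}, for a small fixed $\delta>0$,
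\[
m_t(y)\ge I(v)\doteq\int_0^\delta\exp\left(\lambda y-\frac{A\lambda^q}{q(1-\lambda)}\right)f(\lambda)\,d\lambda.
\]
Substitute $\lambda=\tau r$ with $r=1+z/\sqrt N$. Each fixed $z\in\mathbb{R}$ eventually lies in the range of integration, with $r\to1$ and $\lambda\to0$. For such a $z$, Taylor expansion at $r=1$ shows that the exponent is
\[
N\left(r-\frac{r^q}{q}\right)+O(N\tau)=\frac Np-\frac{(q-1)z^2}{2}+o(1),
\]
while the density with respect to $dz$ is
\[
f(\lambda)\frac{\tau}{\sqrt N}\ge(f_0-o(1))\frac{\tau^{q/2}}{\sqrt N}=\frac{f_0-o(1)}{\sqrt A}.
\]
The integrand is non-negative and $e^{N/p}=\sqrt{CA}$, so Fatou's lemma gives
\[
\liminf_{v\to\infty}I(v)\ge f_0\sqrt C\int_{-\infty}^\infty e^{-(q-1)z^2/2}\,dz=f_0\sqrt{\frac{2\pi C}{q-1}}>\frac1\alpha.
\]
Thus $\mathcal{M}_\alpha\le y$ once $v$ exceeds a threshold. The threshold is independent of $t$ and the data, which enter $I$ only through $v$. As $C>(q-1)/(2\pi\alpha^2f_0^2)$ was arbitrary, this is \eqref{eqn:main}.
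\end{proof}

\section{Tightness}\label{app:tight}

\subsection{Proof of Proposition~\ref{prop:tight}}

\begin{proof}[Proof of part 1]
Here $D_s=-1$ and $v=t$, and $g(-\lambda)\ge\lambda^2/2$ by \eqref{eqn:g}. Fix $0<C<1/(2\pi\alpha^2f_0^2)$. Choose $f_1>f_0$ with $f_1\sqrt{2\pi C}<1/\alpha$, and $\delta>0$ such that $F$ has density at most $f_1$ on $[0,\delta)$. At $y=\sqrt{v\log(Cv)}$,
\[
m_t(y)\le f_1\int_{-\infty}^\infty e^{\lambda y-\lambda^2v/2}\,d\lambda+e^{y-\delta^2v/2}=f_1\sqrt{2\pi C}+o(1).
\]
So $\mathcal{M}_\alpha\ge y$ for large $v$. As $C$ was arbitrary, this matches \eqref{eqn:main}. If $\alpha f_0<e^{1/4}/(2\sqrt\pi)$ we may take $C>1/(\alpha f_0a_0)$, which contradicts \eqref{eqn:original}.
\end{proof}

\begin{proof}[Proof of part 2]
For a large integer $n$ put
\[
N\doteq qn\,g(x_*),\qquad A\doteq N^3e^{2N/p},\qquad\tau\doteq(N/A)^{1/q},\qquad y\doteq N/\tau.
\]
An \emph{$n$-block} consists of $n$ residuals equal to $x_*/\tau$, which exceeds $\max(1,x_*)$ for large $n$. It contributes $nx_*^2\tau^{-q}=A/(q\kappa)$ to $v$.

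Suppose the residuals up to time $t$ include an $n$-block. Since $g\ge0$, the exponent in $m_t(y)$ at $\lambda=\tau r$ is at most $n\phi(r)$, where $\phi(r)\doteq q\,g(x_*)r-g(x_*r)$. The function $\phi$ is strictly concave, and $\phi'(1)=0$ by \eqref{eqn:xstar}. Hence $n\phi\le n\phi(1)=N/p$ everywhere, and $\phi\le0$ beyond some $R$ depending only on $q$. By \eqref{eqn:density},
\[
m_t(y)\le1+e^{N/p}F([0,R\tau])=1+O\big(e^{N/p}\tau^{q/2}\big)=1+O(1/N).
\]
For large $n$ this is below $1/\alpha$, so
\[
\mathcal{M}_\alpha\ge y=A^{1/q}N^{1/p}\sim A^{1/q}\left(\frac p2\log A\right)^{1/p}.
\]

Now concatenate blocks into one list, with sizes growing so fast that $q\kappa v\sim A$ at the ends of the blocks. Let $\hat X_t\equiv0$. If $d$ is the first entry of the list not yet observed, let $X_t=d$ with conditional probability $1/d$, and $X_t=0$ otherwise. Then $\mu_t=1$, and almost surely every entry is eventually observed. The zeros affect neither $v$ nor $m_t$. At the ends of the blocks, therefore, $\mathcal{M}_\alpha\ge(b(q)-o(1))\,v^{1/q}(\log v)^{1/p}$. \Cref{thm:main} gives the matching upper bound.
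\end{proof}

\end{document}
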